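# SECOND ORDER CONDITIONS AND HERTZ'S CONTACT LAW FOR PARABOLIC BOUNDARY CONTROL PROBLEMS WITH WEAKLY ACTIVE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of semilinear heat equations with a Tikhonov term, control bounds and a pointwise upper bound on the state. The state constraint is assumed to have multiplier zero, and to be active on the boundary only where a control bound is strongly active. Under regularity assumptions on the contact set, quadratic growth is characterized by a second order condition. At a nondegenerate contact point before the final time, where the control is at its upper bound, this condition keeps the linearized state constraint in dimension two and drops it in dimensions four and higher. In dimension three the constraint becomes a finite quadratic penalty, whose coefficient is computed from Hertz's law of elastic contact. Linear-quadratic examples with smooth data show that the sufficiency theorem of Raymond and Tröltzsch is false without its $L^2$-continuity assumption on the state constraint, for boundary controls in every dimension $N\ge2$ and for distributed controls in every dimension $N\ge3$.

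**Key words.** Boundary control, semilinear parabolic equations, pointwise state constraints, no-gap second order conditions, Hertz contact

**AMS subject classifications.** 49K20, 49K40, 35K58

**1. Introduction.** Raymond and Tröltzsch [18, Theorem 6.1] derive local optimality for state-constrained parabolic problems from coercivity of the second derivative of the Lagrangian on a small cone. The directions in this cone satisfy the linearized state constraint and, following [11], vanish where a control bound is strongly active. This is their condition $(\mathrm{SSC})_\tau$. Their assumption (A5) requires the linearized state constraint to be continuous with respect to the $L^2$-norm of the control. For pointwise constraints on the whole cylinder, it excludes boundary controls, and it admits general distributed controls only in dimension $N=1$.

These restrictions are usually traced to the measures in the adjoint equation. We show that an obstruction is present even if the multiplier is zero and all data are smooth, and we compute its size.

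The mechanism is the following. Let the state touch its bound at a point $\xi$ of the lateral boundary, where the upper control bound is strongly active. Let a variation of the control far from $\xi$ raise the state near $\xi$ by $s$. The bound is then violated on a boundary patch of diameter $\sqrt s$ during a time $\sqrt s$. Feasibility can be restored by lowering the control on this patch by an amount of order $\sqrt s$. The cost has order $s^{(N+1)/2}$, and it competes with second order terms of size $s^2$. For $N=3$ the two balance. The cheapest correction is then the pressure distribution that Hertz [13] found between two elastic bodies.

We obtain three results. The first two concern stationary points with multiplier zero whose boundary contact points lie in the strongly active set, under the assumptions (H1)–(H4) and (R) below.

- Quadratic growth is equivalent to positivity of
$$\tfrac12J''(\bar u)v^2+\sum_{\xi}\kappa(\xi)\,z_v(\xi)_+^2$$
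on the nonzero critical directions $v$ of the control constraints (Theorem 6.3). Here $z_v$ is the linearized state, $\xi$ runs through the contact set, and $\kappa(\xi)\in[0,\infty]$ is explicit. The condition of [18] corresponds to $\kappa=\infty$. At a nondegenerate point as above, $\kappa$ is infinite for $N=2$, finite and positive for $N=3$, and zero for $N\ge4$.
- If quadratic growth holds, the same coefficients determine how the optimal value and the optimal control react when the state bound is lowered (Theorem 6.4). The effect is therefore visible in convex problems too.
- If (A5) is omitted, [18, Theorem 6.1] fails for boundary controls with $N\ge2$ and for distributed controls with $N\ge3$ (Theorems 7.1 and 7.2).

We do not treat multipliers that charge the controlled boundary. Our examples leave open boundary controls with $N=1$ and distributed controls with $N=2$.

Several authors have continued the work of [18]. Casas, de los Reyes and Tröltzsch [5] use a smaller cone, still with $N=1$ in the parabolic case. Dimensions two and three are reached by Krumbiegel and Rehberg [17] and by Casas, Mateos and Rösch [6], the latter with an extended critical cone. Casas, Chrysafinos and Mateos [4] give sufficient conditions, again on an extended cone, for Neumann control of special reaction-diffusion systems with $N=2,3$. They note that the case of general semilinear equations is open.

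Curvature terms in second order conditions go back to Kawasaki [15]; see also [2]. The classical term of a state constraint vanishes with its multiplier, and box constraints contribute none because they are polyhedric. Our term comes from the interaction of the two constraints. That intersections can destroy polyhedricity was shown by Wachsmuth [20]. In the terminology of Christof and Wachsmuth [8], we compute the directional curvature functional of the feasible set, and the passage from there to optimality conditions follows their scheme. The potential theory in Lemma 5.1 is classical, and its dual part is modelled on Barber's principle that the contact area maximizes the load [1].

Sections 2 and 3 contain the problem, the assumptions and the definition of $\kappa$. The linearized equation is studied in section 4, and the cost of a local correction in section 5. The second order conditions are proved in section 6, and the examples are given in section 7.

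**2. The optimal control problem.** Problem **(P)** is to minimize
$$J(u)=\int_{\overline Q}F(x,t,y)\,d\mu+\int_Qf(x,t,y)\,dxdt+\int_\Sigma\Big(g(x,t,y)+\frac\alpha2u^2\Big)\,dSdt$$
subject to
$$y_t-\Delta y+d(x,t,y)=0\ \text{ in }Q,\qquad \partial_\nu y+b(x,t,y)=u\ \text{ on }\Sigma,\qquad y(0)=y_0,$$
$$u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u_a\le u\le u_b\},\qquad y\le\psi\ \text{ on }\overline Q .$$
Here $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, $\Gamma=\partial\Omega$, and $\nu$ is the outer normal. We impose the following **General Assumptions.**

**(H1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain of class $C^\infty$. The numbers $\alpha>0$ and $u_a<u_b$ are given. The functions $y_0\in C(\overline\Omega)$ and $\psi\in C(\overline Q)$ satisfy $y_0<\psi(\cdot,0)$.

**(H2)** The functions $d,b,f,g,F$ and their first two derivatives with respect to $y$ are continuous on $\overline Q\times\mathbb R$ or $\overline\Sigma\times\mathbb R$, respectively. The derivatives $d_y,b_y$ are bounded from below. The finite measure $\mu$ has compact support in $\Omega\times(0,T]$. As in [18], $F$ and $\mu$ may be vector valued.

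Every $u\in U_{ad}$ has a unique state $y_u\in W(0,T)\cap C(\overline Q)$, where $W(0,T)$ is the usual energy space. These states are uniformly bounded, and they converge uniformly if the controls converge weakly [3], [19]. The norms of $L^2(\Sigma)$, $L^1(\Sigma)$ and $L^\infty(\Sigma)$ are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive generic constants.

**3. First order conditions and the contact set.** Fix a feasible control $\bar u$ with state $\bar y$. A bar over a derivative indicates evaluation at $\bar y$. The adjoint state $\bar p$ solves
$$-\bar p_t-\Delta\bar p+\bar d_y\bar p=\bar f_y+\bar F_y\mu|_Q,\qquad \partial_\nu\bar p+\bar b_y\bar p=\bar g_y,\qquad \bar p(T)=\bar F_y\mu|_{\Omega\times\{T\}}.$$
It belongs to $L^1(Q)$ and is continuous on $\overline Q\setminus\operatorname{supp}\mu$ [18, Theorem 4.3 and section 7.1]. Put $H=\bar p|_{\overline\Sigma}+\alpha\bar u$. We assume that the first order conditions hold with multiplier zero for the state constraint:

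**(H3)** $\int_\Sigma H(u-\bar u)\ge0$ for all $u\in U_{ad}$.

This situation arises when a state bound is lowered until it first touches the state of a solution of the problem without that bound.

By (H3), $\bar u$ is the projection of $-\bar p/\alpha$ onto $[u_a,u_b]$. Hence $\bar u$ and $H$ are continuous, $\bar u=u_b$ where $H<0$, and $\bar u=u_a$ where $H>0$. The critical cone of the control constraints is
$$\mathcal C=\{v\in L^2(\Sigma)\mid Hv=0,\ \ v\ge0\text{ where }\bar u=u_a,\ \ v\le0\text{ where }\bar u=u_b\}.$$
We define the gap, the contact set and its upper saturated part by
$$\gamma=\psi-\bar y,\qquad \mathcal A=\{\xi\in\overline Q\mid\gamma(\xi)=0\},\qquad \mathcal A^-=\{\xi\in\mathcal A\cap\overline\Sigma\mid H(\xi)<0\}.$$

Near a point $\xi=(x_0,t_0)\in\mathcal A^-$ we use Cartesian coordinates $x=(x',x_N)$ in which $x_0=0$ and $\Omega$ is given by $x_N>\varphi(x')$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let $M(\xi)$ be the Hessian of $(x',t)\mapsto\gamma(x',\varphi(x'),t)$ at $(0,t_0)$. It exists by the next assumption, and it is a positive semidefinite $N\times N$ matrix.

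**(H4)** $H\neq0$ on $\mathcal A\cap\overline\Sigma$. For every $\xi=(x_0,t_0)\in\mathcal A^-$ we have $t_0<T$, the gap is of class $C^2$ near $\xi$, and $\partial_\nu\gamma(\xi)<0$. If $N\ge4$, then $M(\xi)$ is also nonsingular.

The smoothness requirement is natural, since $\bar u$ is constant near $\mathcal A^-$. For $N\le3$, the set $\mathcal A^-$ need not be finite.

We call $\xi\in\mathcal A$ *soft* if $N\ge3$, $\xi\in\mathcal A^-$ and $M(\xi)$ is nonsingular. All other contact points are called *hard*. Near a soft point, (H4) gives
$$\gamma(x,t)\ge\gamma(x',\varphi(x'),t)+c\,(x_N-\varphi(x')),\qquad \gamma(x',\varphi(x'),t)\ge c\,(|x'|^2+|t-t_0|^2). \tag{3.1}$$
Thus soft points are isolated in $\mathcal A$, and the set $\mathcal A_h$ of hard points is compact.

Let $M$ be a positive definite $3\times3$ matrix. Let $k_1,k_2$ be the eigenvalues of its spatial $2\times2$ block, and $k_0=\det M/(k_1k_2)$. With the arithmetic-geometric mean AGM we set
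$$\rho=\max\{\mathrm{AGM}(R_1,R_2)\mid R_i\ge0,\ k_1R_1^2+k_2R_2^2=2\},\qquad P(M)=\pi\rho\,\sqrt{2/k_0}. \tag{3.2}$$
If $k_1=k_2$, then $\rho=k_1^{-1/2}$. The *contact coefficient* is
$$\kappa(\xi)=\begin{cases}+\infty&\text{if $\xi$ is hard,}\\ |H(\xi)|\,P(M(\xi))&\text{if $\xi$ is soft and }N=3,\\ 0&\text{if $\xi$ is soft and }N\ge4.\end{cases} \tag{3.3}$$

**4. Regularity results for the linearized equation.** Let $m$ be the measure on $\overline Q$ which equals $dxdt$ on $Q$ and $dSdt$ on $\Sigma$. For $a\in L^\infty(m)$ and $w\in L^2(m)$, let $z=S_aw$ solve
$$z_t-\Delta z+az=w\ \text{ in }Q,\qquad \partial_\nu z+az=w\ \text{ on }\Sigma,\qquad z(0)=0.$$
Data given only on $\Sigma$ are extended by zero to $Q$. We write $z_v=S_{\bar a}v$, where $\bar a=\bar d_y$ in $Q$ and $\bar a=\bar b_y$ on $\Sigma$.

We use the following standard facts [3], [19], with constants that depend on $a$ only through a bound for $|a|$. The operator $S_a$ preserves positivity. It is bounded from $L^2(m)$ to $W(0,T)$, and this space, with its traces, is compactly embedded in $L^2(m)$. Moreover,
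$$\|S_aw\|_{C(\overline Q)}\le C\|w\|_{L^p(m)}\qquad(p>N+1). \tag{4.1}$$
The adjoint $S_a^*$ in $L^2(m)$ is an operator of the same type with time reversed.

LEMMA 4.1. *Let $O$ be relatively open in $\overline Q$, and let $D\subset O$ be compact. If $v\in L^2(\Sigma)$ vanishes in $O$, then $S_av$ is continuous in $O$ and $\|S_av\|_{C(D)}\le C\|v\|$. If $v_n\rightharpoonup v$ in $L^2(\Sigma)$, all $v_n$ vanish in $O$, and $a_n\to a$ in $L^\infty(m)$, then $S_{a_n}v_n\to S_av$ in $L^2(m)$ and in $C(D)$.*

*Proof.* The operator $S_0$ is integration against the Neumann heat kernel with respect to $m$. This kernel is continuous off the diagonal and has a Gaussian upper bound [10, Theorem 3.2.9]. By Young's inequality, $S_0$ maps $L^p(m)$ to $L^{\tilde p}(m)$ if $0\le1/p-1/\tilde p<1/(N+1)$. For $z=S_aw$ and a cut-off function $\chi$ we have
$$z=S_0w-S_0(\chi az)-S_0((1-\chi)az).$$
In the interior of $\{\chi=1\}$, the last term is continuous and locally bounded by $C\|z\|_{L^2(m)}$. The middle term gains integrability. Finitely many steps with nested cut-off functions give
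$$\|z\|_{L^\infty(D)}\le C\big(\|z\|_{L^2(m)}+\|S_0w\|_{L^\infty(D')}\big) \tag{4.2}$$
for a compact neighbourhood $D'\subset O$ of $D$. They also show that $z$ is continuous in $O$ if $S_0w$ is. The first assertion follows with $w=v$.

Now let $z=S_av$ and $w_n=v_n-v-(a_n-a)z$, so that $S_{a_n}v_n-z=S_{a_n}w_n$. This sequence is bounded in $W(0,T)$, and its weak limits solve the homogeneous equation. Hence it tends to zero in $L^2(m)$. The kernel is continuous on $D'\times(\overline Q\setminus O)$, and $S_0|z|$ is bounded on $D'$. Therefore $S_0w_n\to0$ uniformly on $D'$, and (4.2) applies. □

For $v\in\mathcal C$ we may take $O=\overline Q\setminus\{\xi\in\overline\Sigma\mid H(\xi)=0\}$. Thus $z_v$ is continuous near $\mathcal A$, and $v\mapsto z_v|_{\mathcal A}$ is continuous from $\mathcal C$ to $C(\mathcal A)$.

The second derivative of $J$ is $J''(\bar u)v^2=\alpha\|v\|^2+B(z_v)$, where
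$$B(z)=\int_{\overline Q}\bar F_{yy}z^2\,d\mu+\int_Q(\bar f_{yy}-\bar p\,\bar d_{yy})z^2+\int_\Sigma(\bar g_{yy}-\bar p\,\bar b_{yy})z^2 .$$

LEMMA 4.2. *Let $u_n\in U_{ad}$, $0<s_n\to0$ and $v_n=(u_n-\bar u)/s_n\rightharpoonup v$ in $L^2(\Sigma)$. Then $y_{u_n}-\bar y=S_{a_n}(u_n-\bar u)$ with $a_n\to\bar a$ uniformly, and*
$$\frac{J(u_n)-J(\bar u)}{s_n^2}=\frac1{s_n^2}\int_\Sigma|H|\,|u_n-\bar u|+\frac\alpha2\|v_n-v\|^2+\frac12J''(\bar u)v^2+o(1). \tag{4.3}$$

*Proof.* Put $z_n=y_{u_n}-\bar y$. The representation holds with $a_n$ equal to the mean value of $d_y$, respectively $b_y$, between $\bar y$ and $y_{u_n}$. Since $u_n\to\bar u$ in every $L^p(\Sigma)$ with $p<\infty$, (4.1) gives $z_n\to0$ and $a_n\to\bar a$ uniformly.

We test the difference of the state equations with $\bar p$ and apply Taylor's formula. With $\tilde m=(1+|\bar p|)m+|\mu|$, this yields
$$J(u_n)-J(\bar u)=\int_\Sigma H(u_n-\bar u)+\frac\alpha2\|u_n-\bar u\|^2+\frac12B(z_n)+o(1)\int z_n^2\,d\tilde m .$$
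The measure $\tilde m$ is finite. It is bounded by $Cm$ outside a compact neighbourhood $D$ of $\operatorname{supp}\mu$ in $O=\Omega\times[0,T]$. By Lemma 4.1, $z_n/s_n\to z_v$ in $L^2(\tilde m)$. Finally, $H(u_n-\bar u)=|H||u_n-\bar u|$ and $\|v_n\|^2=\|v\|^2+\|v_n-v\|^2+o(1)$. □

Next we show that a flux acting on a patch of diameter $r$ during a time of order $r$ produces an almost stationary temperature. Let $N\ge3$, and use the coordinates of section 3 at a point $(0,t_0)\in\Sigma$. For $W\in C_c(\mathbb R^{N-1}\times\mathbb R)$ and small $r>0$, put
$$W_r(x,t)=W\big(x'/r,(t-t_0)/r\big)$$
on $\Sigma$ near this point, and $W_r=0$ elsewhere. Let $E$ be the fundamental solution of $-\Delta$ in $\mathbb R^N$, and set
$$U_W(X,\sigma)=2\int_{\mathbb R^{N-1}}E\big(X-(Y,0)\big)\,W(Y,\sigma)\,dY .$$

THEOREM 4.3. *As $r\to0$,*
$$r^{-1}S_aW_r(x,t)=U_W\big(x/r,(t-t_0)/r\big)+o(1),$$
*uniformly for $(x,t)\in\overline Q$ and for $a$ in bounded subsets of $L^\infty(m)$. The same holds for $S_a^*$.*

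*Proof. Step 1. Reduction to a single layer potential.* Let $G_0$ be the heat kernel of $\mathbb R^N$, so that $\int_0^\infty G_0(t',\cdot)\,dt'=E$. Set
$$V_r(x,t)=\frac2r\int_0^\infty\!\!\int_\Gamma G_0(t',x-y)\,W_r(y,t-t')\,dS(y)\,dt' .$$
By the jump relation ([12, Chapter 5]; see [9] for the weak form), $V_r$ solves the heat equation with zero initial value and
$$\partial_\nu V_r=\frac{W_r}r+\frac2r\int_0^\infty\!\!\int_\Gamma\partial_{\nu(x)}G_0(t',x-y)\,W_r(y,t-t')\,dS(y)\,dt' .$$
For $x,y\in\Gamma$ we have $|(x-y)\cdot\nu(x)|\le C|x-y|^2$, and hence $\int_0^\infty|\partial_{\nu(x)}G_0|\,dt'\le C|x-y|^{2-N}$. Consequently $|V_r|$ on $\overline Q$ and $|\partial_\nu V_r-W_r/r|$ on $\Sigma$ are bounded by
$$\frac Cr\int_{\Gamma\cap\{|y|\le Cr\}}|x-y|^{2-N}dS(y)\le C\min\{1,(r/|x|)^{N-2}\}. \tag{4.4}$$
The right side tends to zero in every $L^p(m)$ with $p<\infty$. By (4.1), $r^{-1}S_aW_r-V_r\to0$ uniformly.

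*Step 2. Freezing time.* Replace $W_r(y,t-t')$ by $W_r(y,t)$ in the definition of $V_r$. The error from $t'\le r^{3/2}$ is $o(1)$, by (4.4) and the uniform continuity of $W$. The error from $t'>r^{3/2}$ is at most
$$Cr^{N-2}\int_{r^{3/2}}^\infty (t')^{-N/2}dt'=Cr^{(N-2)/4}.$$

*Step 3. Flattening the boundary.* With $X=x/r$ and $\sigma=(t-t_0)/r$, the resulting expression is
$$2\int E\big(X-(Y,\varphi(rY)/r)\big)\,W(Y,\sigma)\sqrt{1+|\nabla\varphi(rY)|^2}\,dY .$$
Here and in $U_W$ the kernel is at most $C|X'-Y|^{2-N}$, so the region $|X'-Y|<\varepsilon$ contributes $O(\varepsilon)$. Outside this region the difference of the two integrands tends to zero uniformly. This proves the assertion for $S_a$. Since $U_W$ is formed separately for each $\sigma$, time reversal gives it for $S_a^*$. □

**5. The cost of a local correction.** We write $q_M(Y,\sigma)=\frac12(Y,\sigma)M(Y,\sigma)^\top$. The next lemma solves the limit problem and its dual.

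LEMMA 5.1. *Let $N=3$, let $M$ be positive definite, and let $\zeta,\varepsilon>0$. There are nonnegative $W,W^*\in C_c(\mathbb R^2\times\mathbb R)$ such that*
$$U_W((Y,0),\sigma)\ge\zeta-q_M(Y,\sigma)\ \text{ for all }Y,\sigma,\qquad \int W=P(M)\zeta^2, \tag{5.1}$$
$$U_{W^*}\le1\ \text{ on }\mathbb R^3\times\mathbb R,\qquad \int W^*(\zeta-q_M)\ge P(M)\zeta^2-\varepsilon . \tag{5.2}$$

*Proof. Step 1. The stationary problem.* After a rotation, the spatial block of $M$ is diagonal. Put $q_0(Y)=\frac12(k_1Y_1^2+k_2Y_2^2)$. For $R_1,R_2>0$ let
$$e(Y)=1-\sum_i\frac{Y_i^2}{R_i^2},\qquad \Pi(\lambda)=\sqrt{\lambda(R_1^2+\lambda)(R_2^2+\lambda)},\qquad I=\frac1{4\pi}\int_0^\infty\frac{d\lambda}{\Pi(\lambda)} .$$
Gauss's formula gives $I=1/(4\,\mathrm{AGM}(R_1,R_2))$. On the ellipse $\{e>0\}$ consider the probability densities
$$w=\frac{3\,e^{1/2}}{2\pi R_1R_2},\qquad w^*=\frac{e^{-1/2}}{2\pi R_1R_2}.$$
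They are the flat limits of a homogeneous ellipsoid and of the equilibrium charge of an ellipsoid. The classical formulas ([16, Chapter VII], [14, section 3.5]) for their potentials with kernel $2E(X)=1/(2\pi|X|)$ give
$$U_w(Y,0)=\frac3{8\pi}\int_0^\infty\Big(1-\sum_i\frac{Y_i^2}{R_i^2+\lambda}\Big)_+\frac{d\lambda}{\Pi(\lambda)},\qquad U_{w^*}\le I\ \text{ in }\mathbb R^3 .$$
Also $\int Y_i^2w^*=R_i^2/3$. Omitting the positive part, we obtain
$$U_w(Y,0)\ge\frac32\Big(I+\sum_i\frac{Y_i^2}{R_i}\,\frac{\partial I}{\partial R_i}\Big).$$

Let $(R_1,R_2)$ attain the maximum in (3.2). Both entries are positive, and $I=1/(4\rho)$. Since $I$ is homogeneous of degree $-1$, the Lagrange multiplier rule gives $\partial I/\partial R_i=-\frac12Ik_iR_i$. Thus $w_1=\frac83\rho\,w$ and $w_1^*=4\rho\,w^*$ satisfy
$$U_{w_1}(\cdot,0)\ge1-q_0,\qquad U_{w_1^*}\le1,\qquad \int w_1=\int w_1^*(1-q_0)=\tfrac83\rho .$$

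*Step 2. Integration in time.* Completing the square, we have $q_M(Y,\sigma)=q_0(Y-\sigma Y_0)+\frac12k_0\sigma^2$ for some $Y_0\in\mathbb R^2$. Put $\ell(\sigma)=(\zeta-\frac12k_0\sigma^2)_+^{1/2}$. Where $\ell>0$, define
$$W=\ell\,w_1\Big(\frac{Y-\sigma Y_0}{\ell}\Big),\qquad W^*=\frac1\ell\,w_1^*\Big(\frac{Y-\sigma Y_0}{\ell}\Big),$$
and let both functions vanish elsewhere. By scaling, they satisfy the inequalities for the potentials in (5.1) and (5.2). Moreover,
$$\int W=\int W^*(\zeta-q_M)=\frac83\rho\int\ell^3d\sigma=\frac83\rho\cdot\frac{3\pi}8\sqrt{\frac2{k_0}}\;\zeta^2=P(M)\zeta^2 .$$
The function $W$ is continuous. A mollification of $W^*$ in $(Y,\sigma)$ preserves $U_{W^*}\le1$ and changes its integral against $\zeta-q_M$ arbitrarily little. □

The choice $R_i=k_i^{-1/2}$ in (3.2) gives $\rho\ge(k_1k_2)^{-1/4}$. Since $k_0\le M_{33}$, it follows that
$$P(M)\ge\sqrt2\,\pi\,(M_{33}\det M)^{-1/4}. \tag{5.3}$$

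THEOREM 5.2. (Lower bound) *Let $\xi\in\mathcal A^-$, $\zeta>0$ and $0<s_n\to0$, and let $(a_n)$ be bounded in $L^\infty(m)$. Suppose that the nonnegative functions $w_n\in L^\infty(\Sigma)$ satisfy $S_{a_n}w_n\ge s_n\zeta-\gamma$ in a fixed neighbourhood of $\xi$. Then*
$$\liminf_{n\to\infty}\,s_n^{-2}|H(\xi)|\,\|w_n\|_1\ge\kappa(\xi)\zeta^2 .$$

*Proof.* For $N\ge4$ there is nothing to prove. Put $r=\sqrt{s_n}$.

Let $N=2$. For a small fixed $c$, we have $\gamma\le s_n\zeta/2$ on $Z=\{\eta\in\Sigma\mid|\eta-\xi|<cr\}$. The measure $|Z|$ is comparable to $s_n$. By (4.1) for $S_{a_n}^*$ with $p=4$,
$$\tfrac12s_n\zeta|Z|\le\int_ZS_{a_n}w_n=\int_\Sigma w_n\,S_{a_n}^*1_Z\le C|Z|^{1/4}\|w_n\|_1 .$$
Hence $\|w_n\|_1\ge cs_n^{7/4}$, and the lower limit is infinite.

Let $N=3$. Choose a positive definite $M'\ge M(\xi)$, and take $W^*$ from Lemma 5.1 for $M'$. Theorem 4.3 gives $r^{-1}S_{a_n}^*W_r^*\le1+o(1)$. Therefore
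$$(1+o(1))\|w_n\|_1\ge\frac1r\int_\Sigma W_r^*\,S_{a_n}w_n\ge\frac1r\int_\Sigma W_r^*(s_n\zeta-\gamma)=s_n^2\Big(\int W^*(\zeta-q_{M(\xi)})+o(1)\Big).$$
The last integral is at least $P(M')\zeta^2-\varepsilon$, where $\varepsilon>0$ is arbitrary. If $\xi$ is soft, take $M'=M(\xi)$. Otherwise let $M'\to M(\xi)$. Then $P(M')\to\infty$ by (5.3). □

THEOREM 5.3. (Upper bound) *Let $\xi$ be soft and $0<\zeta<\zeta'$. For small $s>0$ there are functions $w_s\ge0$ on $\Sigma$, supported within distance $C\sqrt s$ of $\xi$, such that*
$$\|w_s\|_\infty\le C\sqrt s,\qquad |H(\xi)|\,\|w_s\|_1=\big(\kappa(\xi)\zeta'^2+o(1)\big)s^2 .$$
*Moreover, $S_aw_s\ge s\zeta-\gamma$ holds in a fixed neighbourhood of $\xi$ in $\overline Q$ for all small $s$, uniformly for bounded $a$.*

*Proof.* Choose $W\ge0$ in $C_c$ with $U_W((Y,0),\sigma)\ge\zeta'-q_{M(\xi)}(Y,\sigma)$. For $N=3$ use (5.1). For $N\ge4$ take a large multiple of a nonnegative function that is positive on $\{q_{M(\xi)}\le\zeta'\}$. Put $r=\sqrt s$ and $w_s=rW_r$. Then $\|w_s\|_1=r^{N+1}(\int W+o(1))$, and the assertions on the norms follow.

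Consider a neighbourhood of $\xi$ in which (3.1) holds. Where $\gamma\ge s\zeta$, it suffices that $S_aw_s\ge0$. At the other points, (3.1) shows that $(Y,\sigma)=(x'/r,(t-t_0)/r)$ is bounded, that $x_N/r=O(r)$, and that $\gamma\ge s(q_{M(\xi)}(Y,\sigma)-o(1))$. By Theorem 4.3 and the continuity of $U_W$,
$$S_aw_s\ge s\big(\zeta'-q_{M(\xi)}(Y,\sigma)-o(1)\big)\ge s\zeta-\gamma .\qquad\square$$

**6. Second order conditions.** Throughout this section, (H1)–(H4) are assumed.

**6.1. The limit functional.** For $v\in\mathcal C$ and $\theta\ge0$ we set
$$\Phi_\theta(v)=\frac12J''(\bar u)v^2+\sum_{\xi\in\mathcal A}\kappa(\xi)\,\big(z_v(\xi)+\theta\big)_+^2 ,$$
with $\infty\cdot0=0$. The sum is the supremum of its finite partial sums. A hard point thus imposes the constraint $z_v(\xi)+\theta\le0$.

LEMMA 6.1. *Let $u_n\in U_{ad}$, $0<s_n\to0$ and $v_n=(u_n-\bar u)/s_n\rightharpoonup v$ in $L^2(\Sigma)$. Suppose that $y_{u_n}\le\psi-\theta_ns_n$ with $\theta_n\to\theta\ge0$, and that*
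$$L=\liminf\,s_n^{-2}\big(J(u_n)-J(\bar u)\big)<\infty .$$
*Then $v\in\mathcal C$ and $L\ge\Phi_\theta(v)+\frac\alpha2\liminf\|v_n-v\|^2$.*

*Proof.* We may assume that $L$ is a limit. By (4.3), $\int_\Sigma|H||v_n|=O(s_n)$, so $Hv=0$. The sign conditions are preserved under weak limits. Hence $v\in\mathcal C$.

Fix $\varepsilon\in(0,1)$ and finitely many points $\xi\in\mathcal A$ with $\zeta_\xi=z_v(\xi)+\theta>0$. Choose disjoint open neighbourhoods $O_\xi$ in $\overline Q$. We require $O_\xi\cap\overline\Sigma=\emptyset$ if $\xi\notin\overline\Sigma$, and $H/H(\xi)\ge1-\varepsilon$ on $O_\xi\cap\overline\Sigma$ otherwise.

For one of these points put $w_n=(\bar u-u_n)1_{O_\xi}$. With $a_n$ from Lemma 4.2, the state constraint reads
$$s_nS_{a_n}(v_n1_{\Sigma\setminus O_\xi})-S_{a_n}w_n\le\gamma-\theta_ns_n .$$
Since $v$ vanishes in $O_\xi$, we have $v_n1_{\Sigma\setminus O_\xi}\rightharpoonup v$. By Lemma 4.1, for large $n$,
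$$S_{a_n}w_n\ge s_n(1-\varepsilon)\zeta_\xi-\gamma$$
in a fixed neighbourhood of $\xi$. If $\xi\notin\mathcal A^-$, then $w_n\le0$, and this inequality is false at $\xi$. Thus $\xi\in\mathcal A^-$ and $w_n\ge0$. Theorem 5.2 yields
$$\liminf\,s_n^{-2}\int_{O_\xi\cap\Sigma}|H||u_n-\bar u|\ge(1-\varepsilon)^3\kappa(\xi)\zeta_\xi^2 .$$
Add these inequalities and insert them in (4.3). Then let $\varepsilon\to0$ and take the supremum over the finite sets. □

The converse estimate requires a Slater condition at the hard points. It plays the role of $(\mathrm R)_\tau$ in [18], and it is void if all contact points are soft.

**(R)** There is $v_0\in\mathcal C$ with $z_{v_0}<0$ on $\mathcal A_h$.

LEMMA 6.2. *Assume* (R). *Let $v\in\mathcal C$, $\theta\ge0$, $\Phi_\theta(v)<\infty$ and $\varepsilon>0$. For small $s>0$ there are $u_s\in U_{ad}$ with $y_{u_s}\le\psi-\theta s$ and $\|u_s-\bar u\|_\infty=O(\sqrt s)$, such that*
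$$\lim_{s\to0}\Big\|\frac{u_s-\bar u}s-v\Big\|\le\varepsilon,\qquad \lim_{s\to0}\frac{J(u_s)-J(\bar u)}{s^2}\le\Phi_\theta(v)+\varepsilon .$$

*Proof. Step 1. Approximation of $v$.* We have $z_{v_0}\le-c$ in an open neighbourhood $O_h$ of $\mathcal A_h$. The set $\mathcal A\setminus O_h$ is compact and discrete, hence finite.

The bounded $v'\in\mathcal C$ with $\bar u+sv'\in U_{ad}$ for small $s$ are dense in $\mathcal C$. To see this, set a given element to zero where its modulus exceeds $j$, or where $0<\operatorname{dist}(\bar u,\{u_a,u_b\})<1/j$, and let $j\to\infty$.

Choose such a $v'$ so close to $v+\eta v_0$, with $\eta>0$ small, that $z_{v'}<z_v$ on $\mathcal A\cap O_h$. The terms of $\Phi_\theta$ belonging to $O_h$ do not increase. The finitely many other terms are continuous. We can therefore arrange that
$$\|v'-v\|\le\varepsilon,\qquad \Phi_\theta(v')\le\Phi_\theta(v)+\varepsilon/2,\qquad z_{v'}+\theta<0\ \text{ on }\mathcal A_h .$$

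*Step 2. Correction.* The set $\{\xi\in\mathcal A\mid z_{v'}(\xi)+\theta\ge0\}$ is compact and contains only soft points. Hence it is finite, say $\{\xi_1,\dots,\xi_l\}$. Choose $\zeta_j'>\zeta_j>z_{v'}(\xi_j)+\theta$. Let $w_s$ be the sum of the corresponding functions from Theorem 5.3, and put
$$u_s=\bar u+sv'-w_s .$$
Near $\xi_j$ we have $\bar u=u_b$ and $v'=0$, so $u_s\in U_{ad}$ for small $s$. Since $\|w_s\|^2\le\|w_s\|_\infty\|w_s\|_1=O(s^{5/2})$, the quotients $(u_s-\bar u)/s$ converge strongly to $v'$.

Take $a_s$ from Lemma 4.2. By (4.1), $S_{a_s}v'\to z_{v'}$ uniformly on $\overline Q$. Therefore
$$y_{u_s}-\psi+\theta s=s\big(z_{v'}+\theta+o(1)\big)-S_{a_s}w_s-\gamma .$$
For small $s$ this is nonpositive on fixed open neighbourhoods $O_j$ of the $\xi_j$, by Theorem 5.3. It is nonpositive near the compact set $\mathcal A\setminus\bigcup O_j$, because $z_{v'}+\theta<0$ there. On the remainder of $\overline Q$ it is nonpositive because $\gamma$ has a positive lower bound.

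Finally, (4.3) gives
$$s^{-2}\big(J(u_s)-J(\bar u)\big)\to\frac12J''(\bar u)v'^2+\sum_j\kappa(\xi_j)\zeta_j'^2 .$$
It remains to take $\zeta_j'$ close to $z_{v'}(\xi_j)+\theta$. □

**6.2. Necessary and sufficient conditions.** We consider the growth condition
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2 . \tag{6.1}$$

THEOREM 6.3. *Let* (H1)–(H4) *be satisfied.*

(i) *If $\Phi_0(v)>0$ for all $v\in\mathcal C\setminus\{0\}$, then there are $\delta,\varrho>0$ such that* (6.1) *holds for all feasible $u$ with $\|u-\bar u\|\le\varrho$.*

(ii) *Assume* (R). *If* (6.1) *holds with some $\delta\ge0$ for all feasible $u$ in an $L^\infty$-neighbourhood of $\bar u$, then $\Phi_0(v)\ge\delta\|v\|^2$ for all $v\in\mathcal C$.*

*Under* (R), *positivity of $\Phi_0$ on $\mathcal C\setminus\{0\}$ is thus equivalent to quadratic growth, in either type of neighbourhood.*

*Proof.* If (i) is false, there are feasible $u_n$ with $0<s_n=\|u_n-\bar u\|\to0$ and $J(u_n)<J(\bar u)+s_n^2/n$. Along a subsequence, $(u_n-\bar u)/s_n\rightharpoonup v$ with $\|v\|\le1$. Lemma 6.1 gives $v\in\mathcal C$ and
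$$\Phi_0(v)+\tfrac\alpha2(1-\|v\|^2)\le0 . \tag{6.2}$$
This is impossible both for $v\ne0$ and for $v=0$.

For (ii), we may assume $\Phi_0(v)<\infty$. Insert the controls of Lemma 6.2 with $\theta=0$ in (6.1), and divide by $s^2$. Then let $s\to0$ and $\varepsilon\to0$. □

Part (i) extends to a multiplier $\bar\lambda\ge0$ with compact support in $\mathcal A\cap(\Omega\times(0,T])$. Indeed, the Lagrangian $J(u)+\int(y_u-\psi)\,d\bar\lambda$ is a functional of the admitted form. It does not exceed $J$ on the feasible set, and it equals $J$ at $\bar u$. It therefore suffices that the Lagrangian satisfies the hypotheses of (i).

**6.3. Lowering the state bound.** With $\varrho$ from Theorem 6.3(i), put
$$V(s)=\inf\{J(u)\mid u\in U_{ad},\ \|u-\bar u\|\le\varrho,\ y_u\le\psi-s\}.$$

THEOREM 6.4. *Assume* (H1)–(H4), (R), *and $\Phi_0>0$ on $\mathcal C\setminus\{0\}$. For small $s>0$ the infimum is attained, and*
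$$V(s)=J(\bar u)+s^2\min_{\mathcal C}\Phi_1+o(s^2).$$
*If $u_s$ are minimizers, then every sequence $s_n\downarrow0$ has a subsequence along which $(u_s-\bar u)/s$ converges in $L^2(\Sigma)$ to a minimizer of $\Phi_1$.*

*Proof.* The functional $\Phi_1$ is finite at large multiples of $v_0$. By Lemma 6.2, the perturbed problems are feasible and
$$\limsup_{s\to0}s^{-2}\big(V(s)-J(\bar u)\big)\le\inf_{\mathcal C}\Phi_1 . \tag{6.3}$$
Minimizers $u_s$ exist by the direct method. Each weak cluster point for $s\to0$ is feasible for (P) and has cost at most $J(\bar u)$. By (6.1), it equals $\bar u$. Thus $u_s\rightharpoonup\bar u$ and $J(u_s)\to J(\bar u)$. Since $\alpha>0$, the convergence is strong.

Suppose that $s/\|u_s-\bar u\|\to0$ along a sequence. We apply Lemma 6.1 with the scale $\|u_s-\bar u\|$ and $\theta=0$, and obtain the contradiction (6.2). Hence the quotients $v_s=(u_s-\bar u)/s$ are bounded.

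If $v_{s_n}\rightharpoonup v$, then Lemma 6.1 with $\theta=1$ gives
$$\liminf\,s_n^{-2}\big(V(s_n)-J(\bar u)\big)\ge\Phi_1(v)+\tfrac\alpha2\liminf\|v_{s_n}-v\|^2 .$$
Together with (6.3), this proves both assertions. □

For instance, let $\mathcal A=\mathcal A^-=\{\xi\}$ with $M(\xi)$ nonsingular. Let $\mathcal C$ be a subspace on which $J''(\bar u)$ is coercive and $v\mapsto z_v(\xi)$ is not zero. Let $v^0$ solve the usual linearized problem
$$\kappa_0=\min\{\tfrac12J''(\bar u)v^2\mid v\in\mathcal C,\ z_v(\xi)\le-1\}.$$
Minimizing $\Phi_1$ amounts to minimizing $\kappa_0\omega^2+\kappa(\xi)(1-\omega)_+^2$ over $\omega\in\mathbb R$. Consequently
$$\frac{u_s-\bar u}s\to\omega v^0,\qquad \frac{V(s)-V(0)}{s^2}\to\omega\kappa_0,\qquad \omega=\begin{cases}1,&N=2,\\ \kappa(\xi)/(\kappa(\xi)+\kappa_0),&N=3,\\ 0,&N\ge4.\end{cases}$$
In three dimensions, the true derivative of the optimal control is thus a proper fraction of the one predicted by linearization. This holds even for strictly convex linear-quadratic problems.

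**7. Some examples.** Let $\Omega$ be the unit ball of $\mathbb R^N$, $N\ge2$, and let $T\in\{2,3\}$. We minimize
$$J(u)=\int_Qy+\frac12\int_\Sigma\beta\,(y-\bar y)^2+\frac12\int_\Sigma u^2 \tag{7.1}$$
subject to
$$y_t-\Delta y=0,\quad \partial_\nu y=u,\quad y(0)=0,\qquad -T-1\le u\le1-T,\qquad y\le\psi_\Lambda .$$
Here $\bar y$ is the state of $\bar u=\min\{t,1\}-T$. It is nonpositive, and it is smooth for $t>1$. The weight $\beta$ and the bound $\psi_\Lambda$ are chosen below.

We have $\bar p=T-t$ and $H=-(t-1)_+$. Thus (H3) holds, $\mathcal C$ consists of the functions vanishing for $t>1$, and
$$J''(\bar u)v^2=\|v\|^2+\int_\Sigma\beta z_v^2 .$$

**7.1. Choice of the data.** Put $x_h=(\sin h,0,\dots,0,\cos h)$ and $\xi_h=(x_h,2)$. Let $\mathcal X$ be the space of all $v\in L^2(\Sigma)$ vanishing for $t>5/4$. For $v\in\mathcal X$, the $C^2$-norm of $z=z_v$ on $\overline\Omega\times[3/2,T]$ is at most $C\|v\|$. If $z(\xi_{\pm h})\le0$, it follows that
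$$z(\xi_h)^2+z(\xi_{-h})^2\le\big(z(\xi_h)+z(\xi_{-h})\big)^2\le8z(\xi_0)^2+Ch^4\|v\|^2 .$$
For these $v$ and small $h>0$, the form
$$B_h(v)=\|v\|^2+h^{-3}\big(8z(\xi_0)^2-z(\xi_h)^2-z(\xi_{-h})^2\big)$$
is therefore at least $\frac34\|v\|^2$.

Let $x^1$ be the first coordinate, and put $v^*=x^1\,1_{\{t<1\}}$. By rotational symmetry, $z_{v^*}(x,2)=c_1x^1$ on $\Gamma$. An expansion in the orthonormal Neumann eigenfunctions $e_j$, with eigenvalues $\lambda_j$, gives
$$c_1\int_\Gamma(x^1)^2=\sum_j\Big(\int_\Gamma x^1e_j\Big)^2\int_0^1e^{-\lambda_j(2-t)}dt>0 .$$
Hence $B_h(v^*)=\|v^*\|^2-2c_1^2h^{-3}\sin^2h$ is negative for small $h$. We fix $h$ so small that both properties of $B_h$ hold.

Choose $\beta\in C^\infty(\overline\Sigma)$, vanishing for $t\le3/2$, by smoothing the three point masses in $h^{-3}(8\delta_{\xi_0}-\delta_{\xi_h}-\delta_{\xi_{-h}})$. By the $C^2$-estimate, this changes $B_h$ on $\mathcal X$ by an arbitrarily small multiple of $\|v\|^2$. We obtain
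$$J''(\bar u)v^2\ge\tfrac12\|v\|^2\quad\text{if }v\in\mathcal X,\ z_v(\xi_{\pm h})\le0,\qquad\qquad J''(\bar u)(v^*)^2<0 . \tag{7.2}$$

Let $\chi(t)\in[0,1]$ be smooth, with $\chi=0$ for $t\le5/4$ and $\chi=1$ for $t\ge3/2$. For $\Lambda>0$ put
$$\psi_\Lambda=\chi\bar y+1-\chi+\Lambda\Big(\frac{(1-x\cdot x_h)(1-x\cdot x_{-h})}{1-x_h\cdot x_{-h}}+\eta(t)\Big),$$
where $\eta=(t-2)^2$ if $T=3$, and $\eta=2-t$ if $T=2$. All data are of class $C^\infty$, and $\mathcal A=\{\xi_h,\xi_{-h}\}$.

We now check the hypotheses of [18, Theorem 6.1], with the identity of $C(\overline Q)$ as constraint mapping and with $0<\tau\le1/4$.

- The directions admitted in $(\mathrm{SSC})_\tau$ vanish where $|H|\ge\tau$, so they lie in $\mathcal X$. They also satisfy $z_v(\xi_{\pm h})\le0$. Thus $(\mathrm{SSC})_\tau$ follows from (7.2).
- The direction $v_0=-1_{\{t<1\}}$ vanishes on the strongly active set. It satisfies $\bar u+v_0\in U_{ad}$ and $\bar y+z_{v_0}<\psi_\Lambda$ on $\overline Q$. This Slater condition implies $(\mathrm R)_\tau$.
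- The assumptions on the data hold, and so does the continuity assumption (A6) on the second derivative of the Lagrangian.

The only missing hypothesis is the first inequality in (A5), which amounts to $\|z_v\|_{C(\overline Q)}\le C\|v\|$.

**7.2. Contact before the final time.** The gaps belonging to different values of $\Lambda$ are comparable. Hence neither the linearized cone nor the Lagrangian depends on $\Lambda$. In dimension three, local optimality does.

THEOREM 7.1. *Let $T=3$.*

(i) *If $N=2$, then $\bar u$ is a local solution with quadratic growth for every $\Lambda$.*

(ii) *If $N=3$, there is $\Lambda^*\in(0,\infty)$ such that $\bar u$ is a local solution with quadratic growth for $\Lambda<\Lambda^*$, and is not an $L^\infty$-local solution for $\Lambda>\Lambda^*$.*

(iii) *If $N\ge4$, then $\bar u$ is not an $L^\infty$-local solution for any $\Lambda$.*

*Proof.* At both contact points, $H=-1$, $\partial_\nu\gamma=-\Lambda$ and $M=\Lambda\operatorname{diag}(1,\dots,1,2)$. Thus (H4) holds, and (R) holds with $v_0$ as above. Assertions (i) and (iii) follow from Theorem 6.3 and (7.2).

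For $N=3$, (3.3) gives $\kappa=\pi/\Lambda$. Hence
$$\Phi_0(v)=\frac12J''(\bar u)v^2+\frac\pi\Lambda\Psi(v),\qquad \Psi(v)=z_v(\xi_h)_+^2+z_v(\xi_{-h})_+^2 .$$
Let $\kappa^*$ be the infimum of all $k\ge0$ such that $\frac12J''(\bar u)v^2+k\Psi(v)\ge0$ on $\mathcal C$. The direction $v^*$ shows that $\kappa^*>0$.

Suppose that $\kappa^*=\infty$. Then there are unit vectors $v_n\rightharpoonup v$ in $\mathcal C$ with $\frac12J''(\bar u)v_n^2+n\Psi(v_n)<0$. By Lemma 4.1, $\Psi(v)=0$ and $J''(\bar u)v^2+1-\|v\|^2\le0$. This contradicts (7.2), so $\kappa^*$ is finite.

Put $\Lambda^*=\pi/\kappa^*$. For $\Lambda>\Lambda^*$, the functional $\Phi_0$ takes negative values. For $\Lambda<\Lambda^*$, we have $\Phi_0\ge(\pi/\Lambda-\kappa^*)\Psi$, and $\Phi_0(v)\ge\frac14\|v\|^2$ if $\Psi(v)=0$. Theorem 6.3 completes the proof. □

**7.3. Contact at the final time.** The restriction $t_0<T$ in (H4) cannot be omitted. We show this together with a counterexample for distributed controls.

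In the *distributed version* of (7.1), the state equation is $y_t-\Delta y=u$, $\partial_\nu y=0$, and all norms of controls are taken over $Q$. The formulas for $\bar u$, $\bar p$ and $H$ are unchanged. Section 7.1 applies with $v^*=e(x)1_{\{t<1\}}$, where $e$ is a Neumann eigenfunction whose trace is a nonzero multiple of $x^1$. Such an eigenfunction is obtained by separation of variables.

THEOREM 7.2. *Let $T=2$. All hypotheses of* [18, Theorem 6.1] *except* (A5) *are satisfied. Nevertheless, $\bar u$ is not an $L^\infty$-local solution in the following cases:*

(i) *boundary control, $N=2$, and $\Lambda$ sufficiently large;*

(ii) *distributed control, $N\ge3$, and any $\Lambda>0$.*

*Proof.* The hypotheses were checked in section 7.1. Put $L=\|z_{v^*}\|_{C(\overline Q)}$ and
$$Z_r^j=\{(x,t)\in\overline Q\mid\min\nolimits_\pm|x-x_{\pm h}|<r,\ 2-t<jr^2\}.$$
We have $\gamma\ge c\Lambda(\min_\pm|x-x_{\pm h}|^2+2-t)$. Hence $\{\gamma<Ls\}\subset Z_r^1$ whenever $r^2\ge C_1s/\Lambda$, with $C_1$ independent of $\Lambda$.

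By the Gaussian lower bound [7], the Neumann heat kernel is at least $cr^{-N}$ for spatial distances up to $2r$ and time lags in $[r^2,2r^2]$. On $Z_r^1$, the state generated by the control $1_{Z_r^3}$ is therefore at least $c_2r$ in the boundary case, and at least $c_2r^2$ in the distributed case.

In case (i), take $r^2=C_1s/\Lambda$ and $w_s=\frac{Ls}{c_2r}1_{Z_r^3}$. Then $\|w_s\|_1\le Csr^2\le Cs^2/\Lambda$, with $C$ independent of $\Lambda$.

In case (ii), take $r=s^{2/5}$ and $w_s=\frac{Ls}{c_2r^2}1_{Z_r^3}$. Then $\|w_s\|_1\le Csr^N=o(s^2)$.

In both cases $\|w_s\|_\infty\to0$, and hence $\|w_s\|=o(s)$. The controls $u_s=\bar u+sv^*-w_s$ are feasible for small $s$ and tend to $\bar u$ uniformly. Since $J$ is quadratic and $|H|\le1$,
$$J(u_s)-J(\bar u)\le\|w_s\|_1+\tfrac12s^2J''(\bar u)(v^*)^2+o(s^2).$$
By (7.2), this is negative for small $s$, provided that $\Lambda$ is large in case (i). □

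REFERENCES

[1] Barber, J. R.: Determining the contact area in elastic-indentation problems. J. Strain Analysis 9 (1974), pp. 230–232.

[2] Bonnans, J. F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York 2000.

[3] Casas, E.: Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations. SIAM J. Control Optim. 35 (1997), pp. 1297–1327.

[4] Casas, E., Chrysafinos, K., Mateos, M.: Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114, 2026.

[5] Casas, E., de los Reyes, J. C., Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. 19 (2008), pp. 616–643.

[6] Casas, E., Mateos, M., Rösch, A.: New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621, 2024.

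[7] Choulli, M., Kayser, L.: Gaussian lower bound for the Neumann Green function of a general parabolic operator. Positivity 19 (2015), pp. 625–646.

[8] Christof, C., Wachsmuth, G.: No-gap second-order conditions via a directional curvature functional. SIAM J. Optim. 28 (2018), pp. 2097–2130.

[9] Costabel, M.: Boundary integral operators for the heat equation. Integral Equations Operator Theory 13 (1990), pp. 498–552.

[10] Davies, E. B.: Heat Kernels and Spectral Theory. Cambridge University Press, Cambridge 1989.

[11] Dontchev, A. L., Hager, W. W., Poore, A. B., Yang, B.: Optimality, stability, and convergence in nonlinear control. Appl. Math. Optim. 31 (1995), pp. 297–326.

[12] Friedman, A.: Partial Differential Equations of Parabolic Type. Prentice-Hall, Englewood Cliffs 1964.

[13] Hertz, H.: Über die Berührung fester elastischer Körper. J. Reine Angew. Math. 92 (1882), pp. 156–171.

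[14] Johnson, K. L.: Contact Mechanics. Cambridge University Press, Cambridge 1985.

[15] Kawasaki, H.: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming 41 (1988), pp. 73–96.

[16] Kellogg, O. D.: Foundations of Potential Theory. Springer, Berlin 1929.

[17] Krumbiegel, K., Rehberg, J.: Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints. SIAM J. Control Optim. 51 (2013), pp. 304–331.

[18] Raymond, J.-P., Tröltzsch, F.: Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints. Discrete Contin. Dynam. Systems 6 (2000), pp. 431–450.

[19] Raymond, J.-P., Zidani, H.: Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. Appl. Math. Optim. 39 (1999), pp. 143–177.

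[20] Wachsmuth, G.: A guided tour of polyhedric sets. J. Convex Anal. 26 (2019), pp. 153–188.
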